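# Agnostic Multiclass Learning, Boosting, and Error-Correcting Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether binary learners can be combined into a multiclass learner that does as well as the best classifier in a given class, with no assumption on the labels. The known analyses of output codes lose a constant factor in the error of that classifier, require an edge in every round of boosting, or require binary hypotheses that are close to Bayes optimal. We show that it is enough for each binary learner to have small *regret* against the classifier itself, with its $k$ labels recolored to two.

In the batch setting, a variant of the algorithm ADABOOST.ECC of Guruswami and Sahai has expected regret at most four times the average binary regret, plus $\varepsilon$, after $O(\varepsilon^{-2}\log k)$ rounds. In the online setting, fewer than $2k$ binary learners give the factor four with no additive loss. On sequences fixed in advance, $O(\min\{k,\varepsilon^{-1}\log(2+\varepsilon k)\})$ online learners make, in expectation, at most $1+\varepsilon$ times the optimal number of mistakes, plus a constant times the binary regret.

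We prove that both counts are optimal up to constant factors, for small $\varepsilon$, among black-box reductions whose colorings depend only on the label. The batch lower bound assumes $k\ge\varepsilon^{-5}$. With larger constants, both reductions run in time polynomial in $\log k$ and $1/\varepsilon$ per example.

## 1 Introduction

A standard way to learn a concept with $k$ possible labels is to color the labels with two colors in several different ways, and to train a binary learner on each coloring. The *one-per-class* approach uses the $k$ colorings that isolate a single label. The *ECC approach* of Dietterich and Bakiri [10] takes the colorings to be the columns of an error-correcting code, and classifies an instance by decoding the binary predictions. We study how much is lost in such a reduction when the labels are noisy.

Guruswami and Sahai [13] proved that for a code of relative distance $1/2$, the multiclass error is at most four times the average binary error. To see what this gives on noisy data, let $f$ be the best multiclass classifier of some kind, say the best decision tree of a given size. Recoloring its leaves gives a binary tree of the same size for each column. Suppose that each binary learner comes within $r$ of that tree. For the Hadamard code, the bound on the multiclass error is then $2\,\mathrm{err}(f)+4r$. If $f$ errs on 30% of the examples, perfect binary learning promises only an error of 60%.

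Some loss is inherent in the approach, as is well known [15]. Suppose that three classes have conditional probabilities $0.4,0.3,0.3$, and that the likeliest class varies uniformly with the instance. The best binary hypothesis for every coloring is then a constant. Every decoder has error $2/3$, although error $0.6$ is possible.

Two remedies have been studied. The first is boosting. Schapire's ADABOOST.OC [18] and the algorithm ADABOOST.ECC of [13] drive the training error to zero if every binary hypothesis has an edge over random guessing. Their bounds make no comparison with $f$. The second remedy is the theory of regret reductions [2], which includes sensitive error-correcting output codes [15] and error-correcting tournaments [3]. These bound the excess over the multiclass *Bayes* error by the excess over the binary *Bayes* errors. For simple binary learners the latter quantity need not be small, however much data is available.

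We give reductions that compete with an arbitrary classifier $f$, and that ask the binary learners only to compete with the recolored versions of $f$. The reductions do not know $f$ or the class it comes from. They only reweight examples. Our results are as follows, where $r$ is the average binary regret against $f$.

- **Boosting.** After $T$ rounds, a variant of ADABOOST.ECC has expected error at most $\mathrm{err}(f)+4r+3\sqrt{\ln k/(2T)}$ (Theorem 3). For small $\varepsilon$ and $k\ge\varepsilon^{-5}$, every black-box reduction needs $\Omega(\varepsilon^{-2}\log k)$ rounds to bring the last term down to $\varepsilon$ (Theorem 4).
- **Online learning.** With fewer than $2k$ online binary learners, the multiclass regret is at most $4r$ on every sequence. On sequences fixed in advance, $O(\min\{k,\varepsilon^{-1}\log(2+\varepsilon k)\})$ learners come within a factor $1+\varepsilon$ of $f$, up to a constant times the binary regret (Theorem 1 and Corollary 1). For $\varepsilon\le1/10$ and $k\ge24$, every black-box reduction needs this many learners, up to a constant factor (Theorem 2).

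The lower bounds concern reductions that use instances only through the binary learners and whose colorings depend only on the label. They treat the binary learners as a single adversary. Section 2 gives the definitions.

The upper bounds are most useful for classes that are closed under recoloring, such as decision trees, decision lists and automata. For these, agnostic multiclass learning reduces to agnostic binary learning with an overhead polynomial in $\log k$ and $1/\varepsilon$ (Corollary 2 and Appendix A). For other classes, such as linear classifiers, the recolored problems can be much harder than the original one [9], and our results do not remove that difficulty. The optimal online regret of a *known* multiclass class has recently been determined [1]. Our question is what can be done with given binary learners.

ORGANIZATION. Section 2 defines regret and reductions, and collects the facts about codes that we need. Section 3 treats a code with one online learner for each column, and determines how many columns are needed. Section 4 presents the boosting algorithm and the lower bound on its number of rounds. Appendix A removes the factor $k$ from its running time.

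## 2 Basics of Regret and Codes

Let $X$ be the instance space and $Y$ a set of $k\ge2$ labels. A *coloring* is a map $\mu:Y\to\{-1,+1\}$. We write $[\![\cdot]\!]$ for the indicator of an event and set $\mathrm{sign}(0)=+1$.

We describe a weighted binary example by a number $g\in[-1,1]$. Its sign is the label and its absolute value is the weight. A prediction $b\in[-1,1]$ stands for a random sign with mean $b$, so its expected weighted error is $(|g|-gb)/2$.

**Definition 1** *Let a learner with coloring $\mu$ predict $b$ on an instance $x$ with signed weight $g$. Its* regret *on this example against $f:X\to Y$ is*
$$\tfrac12\,g\,\big(\mu(f(x))-b\big).$$

This is the learner's weighted error minus that of $\mu\circ f$. A learner that does not accept weights can be given a random label with mean $g$. Its expected regret is then given by the same expression.

**Definition 2** *An* online reduction *uses at most $n$ binary learners. It may start a learner, with a coloring of its choice, before any trial. In trial $i=1,\dots,m$, each learner sees $x_i$ and makes a prediction in $[-1,1]$. The reduction predicts a label, sees $y_i$, and gives each learner a signed weight. The regret of a learner is summed over the trials.*

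**Definition 3** *A* batch reduction *works on a training set in $T$ rounds. In round $t$ it chooses a coloring $\mu_t$ and a signed weight for each example, and receives a hypothesis $h_t:X\to\{-1,+1\}$. The regret $r_t(f)$ of $h_t$ is averaged over the examples. At the end the reduction chooses a map $\Psi$ and outputs $H(x)=\Psi(h_1(x),\dots,h_T(x))$.*

Both kinds of reduction may be randomized and adaptive. They are *black-box*: they see labels and predictions, but never inspect an instance.

**Hadamard codes:** Let $B$ be a power of two and let $G=\{0,1\}^{\log_2B}$. For $e,\beta\in G$ put $\chi_e(\beta)=(-1)^{e\cdot\beta}$. Then
$$\frac1B\sum_{e\in G}\chi_e(\beta)\chi_e(\beta')=[\![\beta=\beta']\!].\tag{1}$$

**Short codes:** We say that a binary code of length $\ell$ has *tolerance* $\kappa$ if its decoder is correct whenever fewer than $\kappa\ell$ positions are wrong. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most an $e^{-\ell/8}$ fraction of all strings. Greedy selection therefore gives $K$ codewords of length $\lceil8\ln K\rceil$ with tolerance $1/8$. Spielman [19] constructs codes with $K$ codewords, length $O(\log K)$ and tolerance an absolute positive constant, which can be encoded and decoded in time linear in the length.

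## 3 Using Error-Correcting Codes Online

### 3.1 The code and the algorithm

We hash the labels into $B$ buckets. A Hadamard code identifies the bucket, and a short code identifies the label within it. This layout is familiar from sparse recovery [12]. Our task is to weight the examples so that it preserves regret, even when the predictions of the learners are inconsistent with one another.

Let $K=\lceil k/B\rceil$. Represent the labels by distinct pairs $l=(a,u)$ with $a\in\{0,\dots,K-1\}$ and $u\in G$. Choose a uniformly random linear map $s$, over $\mathrm{GF}(2)$, from binary expansions to $G$. The *bucket* of $l$ is
$$\sigma(l)=u\oplus s(a).$$
A label is determined by $a$ and its bucket. We say that two distinct labels *collide* if they share a bucket. This has probability at most $1/B$, and is impossible when $B\ge k$.

Fix a code with $K$ codewords, length $\ell$ and tolerance $\kappa$. If $K=1$, take $\ell=0$. Let $c_1(l),\dots,c_\ell(l)$ be the codeword of $a$, and put $c_0(l)=1$. We use the $B(\ell+1)$ colorings
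$$\mu_{j,e}(l)=c_j(l)\,\chi_e(\sigma(l)),\qquad 0\le j\le\ell,\quad e\in G.\tag{2}$$

The algorithm, which we call ONLINE.ECC, is given in Figure 1. It projects the learners' estimates of the bucket probabilities onto the simplex. It then uses the weights to charge the learners for any loss caused by the projection. A device of this kind is used by Cutkosky and Orabona [8] to enforce constraints in online convex optimization.

> In each trial:
>
> 1. Get the predictions $b_{j,e}$. Define $v_j(\beta)=\frac1B\sum_e\chi_e(\beta)\,b_{j,e}$.
> 2. Find the real number $\lambda$ for which $p(\beta)=\max\{v_0(\beta)-\lambda,0\}$ sums to 1. Let $S=\{\beta:p(\beta)>0\}$.
> 3. Draw $\beta$ from $p$. Decode the signs of $v_1(\beta),\dots,v_\ell(\beta)$ to obtain $a$. Predict the label given by $a$ and $\beta$, or any label if there is none.
> 4. Get the label $y$. Let $\beta^*=\sigma(y)$ and $J=\{j\ge1:\mathrm{sign}(v_j(\beta^*))\ne c_j(y)\}$.
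> 5. If $\ell=0$ or $|J|<\kappa\ell$, give each learner $(0,e)$ the signed weight
> $$g_{0,e}=\tfrac12\Big(\chi_e(\beta^*)-\frac1{|S|}\sum_{\beta\in S}\chi_e(\beta)\Big).$$
> 6. Otherwise, give each learner $(j,e)$ with $j\in J$ the signed weight
> $$g_{j,e}=\frac{\kappa\ell}{|J|}\,\mu_{j,e}(y).$$
>
> All other learners get weight zero.

Figure 1: The algorithm ONLINE.ECC.

Every weight lies in $[-1,1]$, and every nonzero weight has the sign of the true color $\mu_{j,e}(y)$.

Let $M$ be the sum over the trials of the probability, over the draw in step 3, of a mistake. Let $L(f)$ be the number of mistakes of $f$, and let $N(f)$ be the number of trials in which $f(x_i)$ and $y_i$ collide. Let $R_0(f)$ be the average regret of the learners with $j=0$. Let $R_1(f)$ be the average regret of the others, or zero if there are none.

**Theorem 1** *For every sequence of examples, all binary predictions, and every $f:X\to Y$,*
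$$M\le L(f)+N(f)+4R_0(f)+\frac2\kappa R_1(f).$$
*In particular, if $B$ is the least power of two that is at least $k$, then the algorithm uses fewer than $2k$ learners and $M\le L(f)+4R_0(f)$.*

**Proof:** Fix a trial, let $l=f(x)$, and let $q$ be the probability that the algorithm predicts $y$. Let $\rho_0$ and $\rho_1$ be the contributions of the trial to $R_0(f)$ and $R_1(f)$. It suffices to show that
$$[\![l=y]\!]-q\le[\![l\text{ and }y\text{ collide}]\!]+4\rho_0+\frac2\kappa\rho_1,\tag{3}$$
since the left side sums to $M-L(f)$. By (1) and (2), for all $j$ and $\beta$,
$$\frac1B\sum_e\chi_e(\beta)\big(\mu_{j,e}(l)-b_{j,e}\big)=c_j(l)[\![\sigma(l)=\beta]\!]-v_j(\beta).\tag{4}$$

Suppose first that step 5 applies, so that $\rho_1=0$. Decoding in bucket $\beta^*$ gives $y$, and hence $q\ge p(\beta^*)\ge v_0(\beta^*)-\lambda$. The choice of $\lambda$ gives $\sum_{\beta\in S}v_0(\beta)=1+\lambda|S|$. Using (4),
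$$\begin{aligned}4\rho_0&=[\![\sigma(l)=\beta^*]\!]-v_0(\beta^*)-\frac1{|S|}\Big([\![\sigma(l)\in S]\!]-1-\lambda|S|\Big)\\&\ge[\![l=y]\!]-v_0(\beta^*)+\lambda\\&\ge[\![l=y]\!]-q.\end{aligned}$$

Suppose next that step 6 applies, so that $\rho_0=0$. Using (4) again,
$$\frac2\kappa\rho_1=\frac1{|J|}\sum_{j\in J}\Big(c_j(y)c_j(l)[\![\sigma(l)=\beta^*]\!]-c_j(y)v_j(\beta^*)\Big).$$
For $j\in J$ we have $c_j(y)v_j(\beta^*)\le0$. So the right side is at least $1$ if $l=y$, at least $-1$ if $l$ and $y$ collide, and at least $0$ otherwise. Since $q\ge0$, this gives (3). □

**Corollary 1** *For $0<\varepsilon\le1$ there is an online reduction with $O(\min\{k,\varepsilon^{-1}\log(2+\varepsilon k)\})$ learners and the following guarantee. If the examples and $f$ are fixed in advance, and every learner has regret at most $R\ge0$ against $f$, then*
$$\mathbf E[M]\le(1+\varepsilon)L(f)+20R.$$

**Proof:** Let $B$ be the least power of two that is at least $\min\{k,1/\varepsilon\}$. Use the greedy code, so that $\kappa=1/8$ and $\ell=\lceil8\ln K\rceil$. A collision can occur only in a trial on which $f$ errs. Therefore $\mathbf E[N(f)]\le\varepsilon L(f)$, and Theorem 1 applies. □

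With Spielman's code in place of the greedy one, 20 becomes another absolute constant, and each trial takes time polynomial in $\log k$ and $1/\varepsilon$.

### 3.2 How many columns are needed

When $f$ makes no mistakes, $O(\log k)$ columns suffice. We now show that the additional factor $1/\varepsilon$ in Corollary 1 is necessary.

Both of our lower bounds use the same data. For $0<\gamma<1$, the *$\gamma$-source* draws independent pairs $(y_i,f_i)$. The label $y_i$ is uniform. With probability $\gamma$ we set $f_i=y_i$, and otherwise $f_i$ is an independent uniform label. The instance is $x_i=(i,y_i,f_i)$, and the comparison classifier is $f(x_i)=f_i$. It is correct with probability $\gamma+(1-\gamma)/k$.

The binary learners can read the instance and the reduction cannot. The learners will keep up with $f$ while revealing little about $y_i$. They share their random choices and know which colorings are in use.

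**Theorem 2** *For every online reduction with at most $n$ learners, there are learners whose regrets against $f$ never exceed $\sqrt{2m\ln(nm)}+1$, and for which, on $m$ trials of the $\gamma$-source,*
$$\mathbf E[M-L(f)]\ge m\Big(\frac\gamma2-\frac{(1-\gamma)^{-n}}k\Big)-1.$$

**Proof:** Fix a trial and condition on the past. Let $\boldsymbol\mu(l)$ be the vector of colors of the label $l$ under the colorings now in use. For a nonempty set $A\subseteq Y$, let $\Gamma_A$ be the convex hull of $\{\boldsymbol\mu(l):l\in A\}$.

Draw a point $U$ uniformly from $\Gamma_A$, with respect to volume in its affine hull. Then draw a label $l'\in A$ such that $\mathbf E[\boldsymbol\mu(l')\mid U]=U$. For example, one can use barycentric coordinates in a fixed triangulation. Let $\pi_A$ be the resulting distribution of $l'$.

**Claim 1** *There is a random nonempty set $A$ such that $\mathbf E[\pi_A]$ is the uniform distribution on $Y$ and $\mathbf E|A|\ge k/2$.*

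**Proof:** Start with the uniform distribution, viewed as a measure. At step $s$, let $A_s$ be the support of the remaining measure. Subtract the largest multiple $\theta_s\pi_{A_s}$ that leaves the measure nonnegative. The support shrinks at each step, so nothing remains after at most $k$ steps. Thus $\sum_s\theta_s\pi_{A_s}$ is uniform and $\sum_s\theta_s=1$. Let $A=A_s$ with probability $\theta_s$.

The mass remaining before step $s$ is $\sum_{s'\ge s}\theta_{s'}$, and it is at most $|A_s|/k$. Hence
$$\frac{\mathbf E|A|}k\ge\sum_s\theta_s\sum_{s'\ge s}\theta_{s'}\ge\frac12.$$
□ (*Claim 1*)

Consider the following experiment. Draw $A$ as in the claim, then $U$ and $l'$, and independently a uniform label $y$. Set $f(x)=y$ with probability $\gamma$, and $f(x)=l'$ otherwise. The vector of binary predictions is
$$\mathbf b=\begin{cases}(1-\gamma)U+\gamma\boldsymbol\mu(y)&\text{if }y\in A,\\ \boldsymbol\mu(f(x))&\text{if }y\notin A.\end{cases}$$
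By the claim, $l'$ is uniform. So $(y,f(x))$ is distributed as in the $\gamma$-source, whatever the colorings are. The learners can therefore carry out the experiment by drawing $\mathbf b$ from its conditional distribution given the instance.

*The binary regret.* If $y\notin A$, every learner has regret zero in this trial. If $y\in A$, then $(A,U,y)$ determines $\mathbf b$, and the conditional mean of $\boldsymbol\mu(f(x))$ given $(A,U,y)$ is $\mathbf b$. The weights depend only on $\mathbf b$, $y$, the past and the coins of the reduction. Each learner's regret is therefore a martingale with increments in $[-1,1]$.

*The multiclass prediction.* Fix the coins of the reduction, so that it predicts some function $\Psi(\mathbf b)$. Fix $A$ and a label $y\in A$. Then $\mathbf b$ is uniform on a copy of $\Gamma_A$ that is shrunk by the factor $1-\gamma$ and lies inside $\Gamma_A$. This copy has at least a $(1-\gamma)^n$ fraction of the volume. (Blum and Kalai [4] use the same observation to analyze universal portfolios.) So, given $A$,
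$$\Pr[y\in A,\ \Psi(\mathbf b)=y]\le\frac{(1-\gamma)^{-n}}k\sum_{l\in A}\Pr[\Psi(U)=l]\le\frac{(1-\gamma)^{-n}}k.$$

Now consider the event $y\notin A$, which has probability at most $1/2$. The branch that sets $f(x)=y$ contributes at most $\gamma/2$ to the probability of a correct prediction. In the other branch $\mathbf b=\boldsymbol\mu(l')$. Since $l'$ is independent of $y$, this branch contributes at most $(1-\gamma)/k$. In total, the reduction is correct with probability at most
$$\frac{(1-\gamma)^{-n}}k+\frac\gamma2+\frac{1-\gamma}k.$$
Subtracting this from the accuracy of $f$ gives the stated loss per trial.

Finally, let any learner whose regret exceeds $\sqrt{2m\ln(nm)}$ predict the color of $f(x)$ from then on. This enforces the regret bound on every input. By the maximal form of Azuma's inequality and a union bound, some learner switches with probability at most $1/m$. So $\mathbf E[M]$ changes by at most 1. □ (*Theorem 2*)

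To compare this with Corollary 1, let $\varepsilon\le1/10$ and $k\ge24$. Suppose that a reduction with $n$ learners guarantees $\mathbf E[M]\le L(f)+\varepsilon m+CR$ on all fixed sequences, where $n$ and $C$ do not depend on $m$. Take $\gamma=\max\{5\varepsilon,12/k\}$, which is at most $1/2$, so that $(1-\gamma)^{-n}\le e^{2\gamma n}$.

If $n\le\ln(\gamma k/4)/(2\gamma)$, the loss per trial in Theorem 2 is at least $\gamma/4>\varepsilon$. For large $m$ this contradicts the guarantee. Hence
$$n>\frac{\ln(\gamma k/4)}{2\gamma}=\Omega\big(\min\{k,\varepsilon^{-1}\log(2+\varepsilon k)\}\big).$$

## 4 Boosting

In Section 3 the weight of an example could depend on the learner's own prediction for it. A batch learner must be given its weights before it produces a hypothesis. Boosting meets this requirement by letting the weights depend on earlier hypotheses.

### 4.1 Boosting with noisy labels

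Agnostic boosting algorithms compete with the best hypothesis in a class [14, 5]. The multiclass algorithm of Raman and Tewari [17] assumes a weak learner that itself solves multiclass problems, as does the general theory of Mukherjee and Schapire [16]. We want to keep the binary problems of ADABOOST.OC and ADABOOST.ECC.

Our method is to run an online algorithm separately at each instance $x$. The use of online algorithms for boosting goes back to Freund and Schapire [11]. It was developed for agnostic learning in [5], and Casacuberta et al. [6] use it pointwise in $x$ as we do. We need the standard bound for exponential weights [11, 7].

**Lemma 1** *Let $a_1,\dots,a_T\in[-2,1]^k$ and $\alpha=\sqrt{8\ln k/(9T)}$. Let $z_t$ be the distribution with $z_t(l)$ proportional to $\exp(\alpha\sum_{s<t}a_s(l))$. Then for every $l$,*
$$\sum_{t=1}^T\big(a_t(l)-\langle z_t,a_t\rangle\big)\le3\sqrt{T\ln k/2}.$$

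**Proof:** By Hoeffding's lemma, the logarithm of the normalizing sum grows by at most $\alpha\langle z_t,a_t\rangle+9\alpha^2/8$ in step $t$. It starts at $\ln k$ and ends at no less than $\alpha\sum_ta_t(l)$. Divide by $\alpha$. □

### 4.2 Our algorithm AGNOSTIC.ECC

The algorithm is given in Figure 2. As in ADABOOST.ECC, each binary hypothesis votes for all labels of the color it predicts. The weight of an example is the total weight of the labels that the coloring separates from the true one.

There are three changes. All hypotheses have equal votes. The weights of the labels are normalized separately at each instance. Most importantly, *the label that is currently in the lead loses one vote in each round*.

> Initialize $S_1(x,l)=0$. Let $\alpha=\sqrt{8\ln k/(9T)}$.
>
> For $t=1,\dots,T$:
>
> 1. Let $H_t(x)=\arg\max_lS_t(x,l)$, with ties broken in a fixed order.
> 2. Let $z_t(x,l)=\exp(\alpha S_t(x,l))\big/\sum_{l'}\exp(\alpha S_t(x,l'))$.
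> 3. Draw a uniformly random coloring $\mu_t$.
> 4. Give the example $(x,y)$ the label $\mu_t(y)$ and the weight
> $$w_t(x,y)=\sum_lz_t(x,l)\,[\![\mu_t(l)\ne\mu_t(y)]\!].$$
> 5. Get $h_t:X\to\{-1,+1\}$ from the binary learner.
> 6. Let $S_{t+1}(x,l)=S_t(x,l)+h_t(x)\mu_t(l)-[\![H_t(x)=l]\!]$.
>
> Output $H=H_\tau$, where $\tau$ is uniform in $\{1,\dots,T\}$.

Figure 2: The algorithm AGNOSTIC.ECC.

We allow errors and regrets to be measured under any distribution $P$ on $X\times Y$. When $P$ is uniform on a training set, one may instead output the best of the $H_t$.

**Theorem 3** *For every distribution $P$, every binary learner, and every fixed $f:X\to Y$,*
$$\mathbf E[\mathrm{err}(H)]\le\mathrm{err}(f)+\frac4T\sum_{t=1}^T\mathbf E[r_t(f)]+3\sqrt{\frac{\ln k}{2T}}.$$

**Proof:** Fix an example $(x,y)$ and drop $x$ from the notation. Its signed weight in round $t$ is
$$g_t=w_t\,\mu_t(y)=\tfrac12\big(\mu_t(y)-\langle z_t,\mu_t\rangle\big).$$
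Apply Lemma 1 to $a_t(l)=h_t\mu_t(l)-[\![H_t=l]\!]$ and the label $y$. This gives
$$\sum_{t=1}^T\big(2g_th_t-[\![H_t=y]\!]+z_t(H_t)\big)\le3\sqrt{T\ln k/2}.\tag{5}$$

Let $\rho_t=g_t(\mu_t(f)-h_t)/2$ be the regret on this example, so that $2g_th_t=2g_t\mu_t(f)-4\rho_t$. The coloring $\mu_t$ is independent of the earlier rounds, and $\mathbf E[\mu_t(l)\mu_t(l')]=[\![l=l']\!]$. Conditioned on the earlier rounds, therefore,
$$\mathbf E[2g_t\mu_t(f)]=[\![f=y]\!]-z_t(f)\ge[\![f=y]\!]-z_t(H_t),$$
because $H_t$ is a label of largest weight. Substituting in (5), the terms $z_t(H_t)$ cancel, and we obtain
$$\sum_{t=1}^T\mathbf E\big[[\![f=y]\!]-[\![H_t=y]\!]-4\rho_t\big]\le3\sqrt{T\ln k/2}.\tag{6}$$
Average over $(x,y)$ drawn from $P$, and divide by $T$. □

The proof uses only the orthogonality of the colors. So $\mu_t$ may also be a random column of a Hadamard code.

The guarantee of a learner is often stated for normalized weights. Suppose that under these $h_t$ is always within $\delta\ge0$ of $\mu_t\circ f$. The expected weight of an example is at most $1/2$, so $\mathbf E[r_t(f)]\le\delta/2$. The bound becomes $\mathrm{err}(f)+2\delta+3\sqrt{\ln k/(2T)}$.

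**Corollary 2** *Let $\mathcal F$ be a class of multiclass classifiers, and let $\mathcal B$ be a binary class that contains all their recolorings. Fix a distribution on $X$. Suppose that a learner, given $m_0$ examples with this marginal and any conditional distribution of binary labels, has expected error within $\delta$ of the best in $\mathcal B$. Then, under the same marginal, expected error within $4\delta+\varepsilon$ of the best in $\mathcal F$ is achieved by $\lceil9\ln k/(2\varepsilon^2)\rceil$ calls to the learner, each on $m_0$ fresh examples.*

**Proof:** In round $t$, give each fresh example a random label with mean $g_t(x,y)$. This preserves the marginal on $X$. The error of a binary hypothesis $h$ is then $(1-\mathbf E_P[g_th])/2$. Hence $\mathbf E[r_t(f)]\le\delta$ for every $f\in\mathcal F$, and Theorem 3 applies. □

### 4.3 How many rounds are needed

Theorem 3 uses about $1/\varepsilon$ times as many binary problems as Corollary 1. This gap is real. A batch learner can add noise to its hypothesis after the weights have been fixed, at no cost in expected regret.

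**Theorem 4** *Suppose that $(T+1)e^{2T\gamma^2}\le\gamma^2k/64$. For every $\eta>0$ and all sufficiently large $m$, there is a binary learner for which every $T$-round batch reduction behaves as follows on $m$ examples of the $\gamma$-source. Every $r_t(f)$ has mean zero. With probability at least $1-\eta$, every $|r_t(f)|$ is at most $\eta$, and the training error of $H$ exceeds that of $f$ by at least $\gamma/4$.*

**Proof:** For a coloring $\mu$, let $Q_\mu$ be the distribution of the color of a uniform label. Given the label $y$, the color of $f(x)$ has the distribution
$$W_\mu(b\mid y)=\gamma[\![b=\mu(y)]\!]+(1-\gamma)Q_\mu(b).$$
Summing over the support of $Q_\mu$, we find
$$\sum_b\frac{W_\mu(b\mid y)^2}{Q_\mu(b)}=1+\omega_\mu(y),\qquad\text{where}\quad\omega_\mu(y)=\gamma^2\Big(\frac1{Q_\mu(\mu(y))}-1\Big).\tag{7}$$
There are at most two colors, so the average of $\omega_\mu(y)$ over $y$ is at most $\gamma^2$.

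Call a label $y$ *exposed* in round $t$ if $\sum_{s\le t}\omega_{\mu_s}(y)>2T\gamma^2$. An exposed label stays exposed. By Markov's inequality, at most half of the labels are ever exposed. If $y_i$ is exposed in round $t$, the learner sets $h_t(x_i)=\mu_t(f_i)$. Otherwise it draws $h_t(x_i)$ from $W_{\mu_t}(\cdot\mid y_i)$, using a fresh uniform random number $\xi_{i,t}$.

*The binary regret.* Examples with exposed labels contribute zero. For the other examples, $f_i$ has not yet been used. Given everything that the reduction has seen when it chooses its weights, $\mu_t(f_i)$ and $h_t(x_i)$ have the same distribution, and these pairs are independent for different $i$. Hence $r_t(f)$ has mean zero and variance at most $1/m$. Chebyshev's inequality gives the assertion about the regrets.

*The multiclass error.* First fix the colorings $\mu_1,\dots,\mu_T$ and the decoder $\Psi$, and consider one example. Let $\tau(y)$ be the number of rounds in which $y$ is not exposed.

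For $0\le\tau\le T$, define a distribution $Q^\tau$ on $\{-1,+1\}^T$ as follows. Its first $\tau$ coordinates are drawn independently from $Q_{\mu_1},\dots,Q_{\mu_\tau}$. Its remaining coordinates are the colors of one independent uniform label. Define $P_y$ in the same way as $Q^{\tau(y)}$, but with the first $\tau(y)$ coordinates drawn from the distributions $W_{\mu_t}(\cdot\mid y)$.

If $y$ is never exposed, the vector of predictions has distribution $P_y$. Otherwise its distribution is a mixture that gives weight $1-\gamma$ to $P_y$. So the decoder is correct with probability at most
$$\frac\gamma2+\frac1k\sum_yP_y(\Psi=y).$$
By (7) and the Cauchy–Schwarz inequality,
$$P_y(\Psi=y)^2\le Q^{\tau(y)}(\Psi=y)\prod_{t\le\tau(y)}\big(1+\omega_{\mu_t}(y)\big)\le e^{2T\gamma^2}Q^{\tau(y)}(\Psi=y).$$
Grouping the labels by $\tau(y)$ shows that $\sum_yQ^{\tau(y)}(\Psi=y)\le T+1$. A second use of Cauchy–Schwarz gives
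$$\frac1k\sum_yP_y(\Psi=y)\le\sqrt{\frac{(T+1)e^{2T\gamma^2}}k}\le\frac\gamma8.$$
Thus the decoder is correct with probability at most $5\gamma/8$.

For fixed colorings and decoder, correctness on example $i$ is a function of $(y_i,f_i,\xi_{i,1},\dots,\xi_{i,T})$. These tuples are independent and identically distributed. The number of choices of colorings and decoder is finite and does not depend on $m$.

By the law of large numbers, with probability tending to 1, all of these choices have training accuracy at most $11\gamma/16$, while $f$ has training accuracy at least $15\gamma/16$. This covers the choice that the reduction makes. □

Take $\gamma=5\varepsilon$ and suppose that $k\ge\varepsilon^{-5}$. If $T\le\ln k/(500\varepsilon^2)$ and $\varepsilon$ is sufficiently small, then
$$(T+1)e^{2T\gamma^2}\le k^{1/2}\ln k\le k^{3/5}/3\le\gamma^2k/64.$$
The excess error is then at least $5\varepsilon/4$ with high probability, while the binary regrets are arbitrarily small. So in this range $\Theta(\varepsilon^{-2}\log k)$ rounds are necessary and sufficient. We make no claim of optimality for smaller $k$.

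## A Boosting with Very Many Classes

Like ADABOOST.ECC, the algorithm of Figure 2 keeps $k$ numbers for each example. The code of Section 3.1 lets us avoid this. We first learn one candidate label for each bucket, and then learn which bucket to choose.

**Theorem 5** *There is an absolute constant $C$ such that, for every $0<\varepsilon<1$, some batch reduction with $O(\varepsilon^{-2}\log k)$ rounds has the following guarantee. If $f$ is fixed and every round has expected regret at most $r\ge0$ against $f$, then*
$$\mathbf E[\mathrm{err}(H)]\le\mathrm{err}(f)+C(r+\varepsilon).$$
*Apart from evaluating binary hypotheses, computing a weight or a prediction takes time polynomial in $\log k$ and $1/\varepsilon$.*

**Proof:** Let $B$ be the least power of two that is at least $1/\varepsilon$. If $B\ge k$, Theorem 3 suffices. Otherwise, form the colorings (2) with Spielman's code, so that $\ell=O(\log k)$ and $\kappa$ is an absolute constant. Probabilities below are over both the example and the random choices.

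*First phase.* For each position $j=1,\dots,\ell$, run $T_1=\lceil\varepsilon^{-2}\rceil$ rounds, starting from $V_1(x,\beta)=0$. Let $\alpha=\sqrt{8\ln2/(9T_1)}$. In round $t$, draw $e\in G$ uniformly and use the coloring $\mu=\mu_{j,e}$. Give $(x,y)$ the label $\mu(y)$ and the weight
$$w_t=\frac1{1+\exp(\alpha u_t)},\qquad\text{where}\quad u_t=c_j(y)V_t(x,\sigma(y)).$$
On receiving $h_t$, set $V_{t+1}(x,\beta)=V_t(x,\beta)+h_t(x)\chi_e(\beta)$. Thus $u_{t+1}-u_t=h_t(x)\mu(y)$.

Apply Lemma 1 with two coordinates, taking $a_t=(0,\,u_t-u_{t+1})$. The second coordinate has weight $w_t$, and comparison with the first gives
$$\sum_tw_t\,h_t(x)\mu(y)\le2\sqrt{T_1}.$$
By (1), the mean of $\mu(y)\mu(f(x))$ over $e$ is $1$ if $f(x)=y$, at least $-1$ if the two labels collide, and $0$ otherwise. Together with the bound on the regret, this gives
$$\mathbf E\big[w_t\,h_t(x)\mu(y)\big]\ge\mathbf E\big[w_t[\![f(x)=y]\!]\big]-\frac1B-2r.$$
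So, for a uniformly random round $t$, we have $\mathbf E[w_t[\![f(x)=y]\!]]\le3\varepsilon+2r$. Set $v_j=V_t$ for this $t$. If the sign of $v_j(x,\sigma(y))$ differs from $c_j(y)$, then $w_t\ge1/2$. Hence
$$\Pr\big[f(x)=y,\ \mathrm{sign}(v_j(x,\sigma(y)))\ne c_j(y)\big]\le6\varepsilon+4r.$$

Let $\Lambda(x,\beta)$ be the label obtained by decoding the signs of $v_1(x,\beta),\dots,v_\ell(x,\beta)$ in bucket $\beta$. Call $(x,y)$ *listed* if $\Lambda(x,\sigma(y))=y$. An unlisted example has at least $\kappa\ell$ wrong signs. By Markov's inequality,
$$\Pr[f(x)=y,\ (x,y)\text{ is not listed}]\le(6\varepsilon+4r)/\kappa.\tag{8}$$

*Second phase.* Run AGNOSTIC.ECC for $\lceil9\ln B/(2\varepsilon^2)\rceil$ rounds, with the $B$ buckets as classes and $\sigma(y)$ as the label. Give weight zero to the unlisted examples. Let $H'$ be the result, and output $H(x)=\Lambda(x,H'(x))$.

Condition on the first phase. Inequality (6), with $\sigma\circ f$ as the comparison classifier, holds for each listed example, and unlisted examples contribute no regret. Averaging gives
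$$\begin{aligned}\Pr[H(x)=y]&\ge\Pr[\text{listed},\ H'(x)=\sigma(y)]\\&\ge\Pr[\text{listed},\ f(x)=y]-4r-\varepsilon.\end{aligned}$$
Combining this with (8) proves the error bound.

The two phases use $O(\varepsilon^{-2}\log k)$ rounds in total. Each weight and each prediction requires only $O(B\ell)$ scores and the encoder and decoder of the short code, which gives the bound on the running time. □
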